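\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage[a4paper]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{hypothesis}{Hypothesis}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\rh}{\varrho_{N,T}}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{A universal overshoot in the calibration of exploratory mean-variance policies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine which risk premium is obtained when the Gaussian exploratory mean-variance policy is calibrated by minimizing its entropy-regularized loss over $N$ price paths of length $T$. Trading is continuous, the volatility is known and the Lagrangian multiplier stays bounded. Returns are stationary, mix rapidly and satisfy a nondegenerate G\"artner--Ellis condition. As $T\to\infty$, the best parameter of the policy approaches the points of maximal norm in an explicit convex set. We prove that the calibrated parameter approaches these points after division by
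\[
1+\frac{2\ln T}{\ln N},
\]
when $N$ and $T$ tend to infinity at any relative speed. The factor depends neither on the market nor on the exploration intensity. A robust investor who multiplies the calibrated parameter by $R\in(0,1)$ therefore faces a polynomial threshold, $N=T^{2R/(1-R)+o(1)}$, between exponentially large and bounded terminal variance. For a constant risk premium we also find the exact order and constant of the bias when $\ln N=o(T)$, and show that gradient flow finds the same overshoot when $N$ is polynomial in $T$.
\end{abstract}

\noindent\textbf{Keywords:} exploratory mean-variance analysis, calibration, empirical risk minimization, robustness, large deviations

\section{Introduction}

This paper concerns the calibration step in the robust exploratory mean-variance problem of Mou, Zhang and Zhou \cite{MZZ}. That problem combines the entropy-regularized portfolio model of \cite{WZ,Wang} with the drift ambiguity of \cite{JZ}. Its optimal policy is Gaussian, and a single vector $\varrho$, the investor's view of the risk premium, determines both the mean and the covariance of the policy. In \cite[Section 5.2]{MZZ}, $\varrho$ is trained by running the policy on windows cut from a price history and minimizing the average loss. The result is then multiplied by $R=0.8$, $0.6$ or $0.4$ as a precaution against misspecification. We ask what this training actually returns, and how small $R$ has to be.

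The existing guarantees that we know of keep the horizon fixed. Huang, Jia and Zhou \cite{HJZ} prove convergence and sublinear regret for an actor-critic mean-variance algorithm in a Black--Scholes market, as the number of episodes grows. Reppen and Soner \cite{RS} study empirical risk minimization on a fixed training set. They prove convergence for bounded losses, and show that large policy classes overlearn. Neither work describes the joint limit of a long horizon and a large sample. In that limit a policy class with only $d$ parameters already has a systematic error of order one.

It is also not obvious what exploration contributes to training. A price taker gains no information by randomizing, as pointed out in \cite{DDJZ,HJZ,Au}. The reason given in \cite{DDJZ,HJZ} for randomizing nonetheless is that their policy updates need it, and experiments in \cite{ALNS} suggest that entropy can smooth the optimization landscape. For the procedure of \cite{MZZ} we find a further effect. Without exploration the empirical loss has no minimizer, whatever the sample size. With exploration it has one, and this minimizer can be corrected by a factor known in advance.

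Our main result is Theorem \ref{thm:main}. The market determines a compact convex set $\cC$, which consists of the parameters whose exploration noise does not grow exponentially in mean square. The robust investor of \cite{MZZ} selects the point of minimal norm in an ambiguity set. Calibration selects a point of \emph{maximal} norm in the enlarged set $k\cC$, where $k=1+2\ln T/\ln N$. The theorem covers constant, regime-switching and Ornstein--Uhlenbeck risk premia, with independent or overlapping windows. In particular, a history whose length is a fixed multiple of the horizon asymptotically triples the parameter. Division by $k$ removes the error, however slowly $N$ grows. A fixed robust factor $R$ suffices once $N$ exceeds a power of $T$, and we determine that power. In contrast, for a constant risk premium, the unshrunk policy misses the variance of the correctly specified policy by an unbounded factor at every subexponential sample size. These statements concern this training method. They are not lower bounds for other estimators.

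The proofs build on known probabilistic ideas. That an average of exponentials is governed by its largest terms when the sample is too small is familiar from the random energy model \cite{Der}, from \cite{BBM}, and from importance sampling \cite{CD}. The role of a zero sublevel set such as $\cC$ in ruin probabilities goes back to Cram\'er and Lundberg; see \cite{GW,Col} for dependent and multidimensional versions, and \cite{ZG} for estimation of the decay rate from sample extremes. To our knowledge, the overshoot law and its consequences are new.

Section \ref{sec:model} sets up the market and the empirical loss. The overshoot law is proved in Section \ref{sec:main} and applied to robust strategies in Section \ref{sec:robust}. Section \ref{sec:BS} contains the finer results for a constant risk premium, and Section \ref{sec:concl} concludes. One uniform estimate is deferred to Appendix \ref{app}.

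\section{Portfolio model and calibration}\label{sec:model}

There are $d$ risky assets, whose discounted prices satisfy
\[
dS_t^j=S_t^j\,(\sigma\,dZ_t)^j,\qquad dZ_t=\theta_t\,dt+dW_t,\qquad Z_0=0 .
\]
The matrix $\sigma$ is constant, invertible and known, and $W$ is a $d$-dimensional Brownian motion. The true risk premium $\theta_t$, called $\hat\varrho_t$ in \cite{MZZ}, is adapted and has locally square integrable paths. We write $'$ for the transpose and $|\cdot|$ for the Euclidean norm. Put
\[
\phi_s(\varrho):=\E\, e^{-2\varrho'Z_s},\qquad Z^*:=\sup_{0\le s\le1}|Z_s|.
\]

\begin{hypothesis}\label{hyp}\hspace{1em}
\begin{itemize}
\item $Z$ is defined on the whole time axis and has stationary increments, and $\E e^{aZ^*}<\infty$ for all $a>0$.
\item The limit $\Lambda(\varrho):=\lim_{s\to\infty}s^{-1}\ln\phi_s(\varrho)$ exists and is finite and differentiable on $\R^d$. Moreover $\nabla\Lambda(0)\ne0$, and the set $\cC:=\{\varrho:\Lambda(\varrho)\le0\}$ is bounded.
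\item Let $\mathfrak m(g)$ be the supremum of $|\PP(E\cap \tilde E)-\PP(E)\PP(\tilde E)|$ over events $E$ and $\tilde E$ determined by the increments of $Z$ on $(-\infty,0]$ and on $[g,\infty)$, respectively. Then $\mathfrak m(g)=O(g^{-n})$ for every $n$.
\end{itemize}
\end{hypothesis}

We assume Hypothesis \ref{hyp} throughout. The function $\Lambda$ is convex, vanishes at $0$ and takes negative values. Hence $\cC$ is a compact convex set containing $0$, and $\{\Lambda<0\}$ is dense in it. Define
\[
r_*:=\max_{\varrho\in\cC}|\varrho|>0,\qquad \cM:=\{\varrho\in\cC:|\varrho|=r_*\}.
\]

\begin{remark}\label{rem:examples}
If $\theta_t\equiv\theta\neq0$, then $\phi_s=e^{s\Lambda}$ with $\Lambda(\varrho)=2|\varrho|^2-2\varrho'\theta$. So $\cC$ is the ball with diameter $[0,\theta]$, and $\cM=\{\theta\}$.

The hypothesis also holds if $\theta_t$ is stationary with mean $\bar\theta\ne0$, independent of $W$, and is either an irreducible finite-state Markov chain or an Ornstein--Uhlenbeck process. Both mix exponentially fast. The function $\Lambda(\varrho)-2|\varrho|^2$ is the Perron--Frobenius eigenvalue of a tilted generator in the first case and a quadratic polynomial in the second, so it is smooth. Jensen's inequality gives $\Lambda(\varrho)\ge2|\varrho|^2-2\varrho'\bar\theta$. Thus $\cC$ is bounded and $\nabla\Lambda(0)=-2\bar\theta$.
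\end{remark}

Fix an initial wealth $x_0$, a target $l$ and an exploration intensity $c>0$. Given $\varrho\in\R^d$ and a multiplier $\omega$, the policy $\pi$ of \cite{Wang,MZZ} draws the holdings $v$ at time $t$ and wealth $x$ according to
\begin{equation}\label{policy}
\sigma'v\sim\mathcal N\Big(-\varrho\,(x-\omega),\ \frac c2\,e^{|\varrho|^2(T-t)}I_d\Big).
\end{equation}
We need the joint law of prices and wealth. As in \cite{DDJZ}, we therefore represent the action noise by a scalar Brownian motion $\bar W$ independent of the market:
\begin{equation}\label{wealth}
dX_t=-(X_t-\omega)\varrho'dZ_t+\sqrt{cd/2}\;e^{|\varrho|^2(T-t)/2}\,d\bar W_t,\qquad X_0=x_0 .
\end{equation}
For a constant risk premium, $X$ has the same law as the wealth process in \cite{MZZ}. The objective is
\begin{equation}\label{objective}
\E\Big[(X_T-\omega)^2+c\int_0^T\!\!\int_{\R^d}\pi_t(v)\ln\pi_t(v)\,dv\,dt\Big]-(\omega-l)^2 .
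\end{equation}

The training set consists of $N$ windows of length $T$. They may be independent, or they may be the windows $[t_i-T,t_i]$ of one history, where $t_i=T+(i-1)\Delta$. The stride $\Delta$ is at least a fixed $\Delta_0>0$, for example one day. We denote by $Z^i_s$ the increment of $Z$ over the \emph{last} $s$ time units of window $i$. For a single history, $Z_s^i=Z_{t_i}-Z_{t_i-s}$. In both cases $Z_s^i$ has the law of $Z_s$.

The \emph{empirical loss} is \eqref{objective} with the expectation over prices replaced by the average over the windows. The expectation over the action noise is kept, because the algorithm of \cite{MZZ} redraws that noise at every step. Thus we study the continuous-time form of their training objective.

\begin{proposition}\label{prop:loss}
Up to a term independent of $\varrho$, the empirical loss equals $\frac{cd}2F(\varrho)$, where
\begin{equation}\label{F}
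F(\varrho)=A(\varrho)+\beta B(\varrho)-\frac12|\varrho|^2T^2,\qquad \beta=\frac{2(x_0-\omega)^2}{cd},
\end{equation}
\[
A(\varrho)=\frac1N\sum_{i=1}^N\int_0^Te^{-2\varrho'Z_s^i}\,ds,\qquad
B(\varrho)=\frac{e^{-|\varrho|^2T}}N\sum_{i=1}^Ne^{-2\varrho'Z_T^i}.
\]
For every $N\ge1$ and $T>0$, the following statements hold almost surely.
\begin{itemize}
\item[(a)] $F$ attains its minimum on $\R^d$.
\item[(b)] If $c=0$ and $\omega\ne x_0$, the empirical loss has no minimizer.
\item[(c)] If $c>0$ and the covariance in \eqref{policy} is multiplied by a second trainable parameter $\chi>0$, the empirical loss is unbounded below.
\end{itemize}
\end{proposition}

\begin{proof}
By variation of constants in \eqref{wealth}, the conditional law of $X_T-\omega$ given $Z$ is
\begin{equation}\label{conditional}
\mathcal N\Big((x_0-\omega)e^{-\varrho'Z_T-|\varrho|^2T/2},\ \frac{cd}2\int_0^Te^{-2\varrho'(Z_T-Z_t)}dt\Big).
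\end{equation}
The entropy term equals $-\frac{cd}2\int_0^T|\varrho|^2(T-t)dt$ plus a constant. This gives \eqref{F}.

(a) The law of $Z$ on $[0,T]$ is absolutely continuous with respect to Wiener measure, since $\int_0^T|\theta_t|^2dt<\infty$ almost surely \cite[Chapter 7]{LS}. Time reversal of increments preserves Wiener measure, so the same holds for $Z^1$. By Blumenthal's zero-one law, $Z^1$ visits each of the $2^d$ open orthants. Given $\varrho$, use an orthant whose signs are opposite to those of $\varrho$. Continuity of the path gives a random $\epsilon>0$ such that $A(\varrho)\ge\epsilon e^{\epsilon|\varrho|}$ for all $\varrho$. Hence $F$ is coercive.

(b) The loss is $(x_0-\omega)^2B$ plus a constant. The function $B$ is positive and tends to zero at infinity.

(c) Now $F$ is replaced by $\chi A+\beta B-\frac12|\varrho|^2T^2-T\ln\chi$. Take $\chi=1/A(\varrho)$ and let $|\varrho|\to\infty$, noting that $\ln A(\varrho)=O(|\varrho|)$.
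\end{proof}

So both exploration and the particular covariance in \eqref{policy} matter. The factor $e^{|\varrho|^2(T-t)}$ cancels the It\^o correction in the variance in \eqref{conditional}, and this makes $A$ log-convex and coercive.

From now on, $\rh$ is any measurable minimizer of $F$. The multiplier $\omega$ is held fixed in this minimization. It may depend on the data in any way, but we assume $\omega=O_\PP(1)$. This covers $\omega=l$ and any updating rule confined to a bounded interval. Limits are taken along an arbitrary sequence with $N\to\infty$ and $T\to\infty$, while $c,d,x_0,l$ and the law of $Z$ stay fixed. ``With high probability'' means with probability tending to one.

\section{Optimal solution to the empirical exploratory problem}\label{sec:main}

We first estimate $A$ along rays through points inside and outside $\cC$, and then compare it with the entropy term. Write
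\[
L:=\ln N,\qquad L_1:=\min\{L,\sqrt T\},\qquad k:=1+\frac{2\ln T}{\ln N}.
\]

\subsection{Growth of the empirical exploration cost}

\begin{lemma}\label{lem:upper}
Let $\Lambda(u)<0$. There is a random variable $\zeta\ge1$, with $\E\zeta$ bounded uniformly in $N$ and $T$, such that
\[
\max\{A(\kappa u),B(\kappa u)\}\le\zeta\,(\zeta N)^{\kappa-1}\qquad\text{for all }\kappa\ge1 .
\]
\end{lemma}

\begin{proof}
Choose $p>1$ with $\Lambda(pu)<0$, and let $q$ be its conjugate exponent. Set
\[
H_i:=\sum_{0\le n\le T}\ \sup_{s\in[n,n+1]\cap[0,T]}e^{-2u'Z_s^i}.
\]
The oscillation of $Z$ on a unit interval is stochastically dominated by $2Z^*$. H\"older's inequality therefore gives
\[
\E H_i\le\big(\E e^{4q|u|Z^*}\big)^{1/q}\sum_{n\ge0}\phi_n(pu)^{1/p}<\infty .
\]
Let $\zeta=1+N^{-1}\sum_iH_i$. Then $e^{-2u'Z^i_s}\le\zeta N$ for all $i$ and $s$. Both $A(u)$ and $N^{-1}\sum_ie^{-2u'Z_T^i}$ are at most $\zeta$. The claim follows from $e^{-2\kappa u'Z_s^i}\le(\zeta N)^{\kappa-1}e^{-2u'Z_s^i}$.
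\end{proof}

\begin{lemma}\label{lem:lower}
Let $K$ be a compact set disjoint from $\cC$. There is $\epsilon>0$ such that, with high probability,
\begin{equation}\label{lower}
A(\kappa v)\ge\exp\big\{\big((1+\epsilon)\kappa-1\big)L_1\big\}\qquad\text{for all }v\in K\text{ and }\kappa>0 .
\end{equation}
For large $T$, the same bound holds for $\E A$ with $\sqrt T$ in place of $L_1$.
\end{lemma}

\begin{proof}
By compactness it suffices to treat a neighborhood of a point $w$ with $\Lambda(w)>0$.

\textit{Step 1.} Put $y=\nabla\Lambda(w)$ and $I=w'y-\Lambda(w)$. Convexity and $\Lambda(0)=0$ give $0\le I<w'y$. Since $\Lambda$ is finite and differentiable everywhere, the G\"artner--Ellis theorem \cite[Theorem 2.3.6]{DZ} states that, for every $\eta>0$,
\begin{equation}\label{GE}
\liminf_{s\to\infty}s^{-1}\ln\PP(|2Z_s+sy|<\eta s)\ge-I .
\end{equation}
Fix $a\in(I,w'y)$. Choose $\epsilon,\eta,\delta>0$ and a neighborhood $U$ of $w$ such that
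\[
I/a<1-2\delta,\qquad v'y-2\eta|v|\ge(1+\epsilon)a\quad\text{for }v\in U .
\]
Let $s=L_1/a$. Then $s\to\infty$ and eventually $s+1\le T$. Consider the events
\[
E_i:=\big\{|2Z_r^i+sy|\le2\eta s\text{ for all }r\in[s,s+1]\big\}.
\]
Their common probability $p$ is at least $\PP(|2Z_s+sy|<\eta s)-\PP(4Z^*>\eta s)$. The second term decays faster than every exponential in $s$. Hence \eqref{GE} gives $p\ge e^{-(1-2\delta)L_1}$ eventually. On $E_i$ we have
\begin{equation}\label{onE}
-2v'Z^i_r\ge(1+\epsilon)L_1\qquad\text{for }v\in U,\ r\in[s,s+1].
\end{equation}

\textit{Step 2.} We show that with high probability at least $Np/2$ of the events occur. Let $g=e^{\delta L_1}$. The covariance of $1_{E_i}$ and $1_{E_j}$ is always at most $p$. For windows of one history, $E_i$ depends on the increments in $[t_i-s-1,t_i]$. So eventually the covariance is at most $\mathfrak m(|i-j|\Delta_0/2)$ whenever $|i-j|\ge g$. This bound is trivial for independent windows. By Hypothesis \ref{hyp},
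\[
\sum_{n\ge g}\mathfrak m(n\Delta_0/2)=O(g^{-1/\delta})=O(p).
\]
Thus $\mathrm{Var}(\sum_i1_{E_i})=O(Ngp)$. Since $N\ge e^{L_1}$, Chebyshev's inequality yields
\[
\PP\Big(\sum_i1_{E_i}<\frac{Np}2\Big)=O\Big(\frac g{Np}\Big)=O(e^{-\delta L_1}).
\]
Eventually $p/2\ge e^{-L_1}$, so \eqref{onE} proves \eqref{lower} on $U$. The bound for $\E A$ needs only Step 1, with $L_1$ replaced by $\sqrt T$.
\end{proof}

\subsection{The overshoot law}

The two lemmas show that, for polynomial sample sizes, $A$ is roughly $N^{\kappa-1}$ on the part of the boundary of $\kappa\cC$ away from the origin, when $\kappa\geq 1$. The entropy term has order $T^2$ and rewards a large norm. The two balance at $\kappa=k$.

\begin{theorem}\label{thm:main}
Assume Hypothesis \ref{hyp} and $c>0$.
\begin{itemize}
\item[(a)] For fixed $\omega$, let $\varrho_T$ minimize the true objective \eqref{objective} over the policies \eqref{policy}. Then $\dist(\varrho_T,\cM)\to0$ as $T\to\infty$.
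\item[(b)] If $\omega=O_\PP(1)$ and $N,T\to\infty$ at any relative speed, then
\[
\dist\Big(\frac{\rh}{1+2\ln T/\ln N},\ \cM\Big)\longrightarrow0\qquad\text{in probability.}
\]
\end{itemize}
\end{theorem}

\begin{proof}
We begin with (b).

\textit{Step 1.} Fix $u$ with $\Lambda(u)<0$ and $\delta\in(0,1)$. Let $\kappa=1+(1-\delta)(k-1)$, so that $\kappa\ge(1-\delta)k$. With $\zeta$ from Lemma \ref{lem:upper},
\[
\zeta(\zeta N)^{\kappa-1}=\zeta\,T^{2(1-\delta)(1+\ln\zeta/L)}=o_\PP(T^2).
\]
Since $\beta=O_\PP(1)$ and $A,B\ge0$, we obtain
\[
-\tfrac12|\rh|^2T^2\le F(\rh)\le F(\kappa u)=-\tfrac12\kappa^2|u|^2T^2+o_\PP(T^2).
\]
In particular, $F(\rh)<0$ with high probability. We may take $|u|$ arbitrarily close to $r_*$ and $\delta$ arbitrarily small. Therefore
\begin{equation}\label{normlower}
|\rh|/k\ge r_*-o_\PP(1).
\end{equation}

\textit{Step 2.} Put $k_1=1+2\ln T/L_1$, so that $e^{(k_1-1)L_1}=T^2$. Fix $\eta>0$ and apply Lemma \ref{lem:lower} to $K=\{v:\dist(v,\cC)=\eta\}$. With high probability, for all $v\in K$ and $\kappa\ge k_1$,
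\[
F(\kappa v)\ge T^2\Big(e^{\epsilon\kappa L_1}-\tfrac12\kappa^2|v|^2\Big)>0 .
\]
The last inequality holds as soon as $\epsilon L_1\ge\max_K|v|$. Because $0\in\cC$, every point at distance at least $\eta$ from $\cC$ has the form $rv$ with $r\ge1$ and $v\in K$. As $F(\rh)<0$, we conclude that $\dist(\rh/k_1,\cC)<\eta$ with high probability.

Next, $0\le k_1-k\le2\ln T/\sqrt T$, so $k_1/k\to1$. Hence $\dist(\rh/k,\cC)\to0$ in probability. Together with \eqref{normlower} and the compactness of $\cC$, this proves (b).

\textit{Step 3.} The true objective is $\frac{cd}2\E F$ plus a constant. It is continuous, and it is coercive by the bound in the proof of Proposition \ref{prop:loss}(a). If $\Lambda(u)<0$, Lemma \ref{lem:upper} with $\kappa=1$ gives $\E F(u)=-\frac12|u|^2T^2+O(1)$. So $\E F(\varrho_T)<0$ eventually, and $\liminf|\varrho_T|\ge r_*$. Step 2 applies to $\E F$ with $L_1=\sqrt T$, and then $k_1\to1$. This proves (a).
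\end{proof}

\begin{remark}
\begin{itemize}
\item[(a)] The uncorrected parameter approaches $\cM$ if and only if $\ln N/\ln T\to\infty$. No polynomial number of windows is enough. The corrected parameter $\rh/k$ needs only $N\to\infty$.
\item[(b)] A single history of length $bT$, with fixed $b>1$ and a fixed stride, has $N\sim(b-1)T/\Delta$. Then $k\to3$ for every $b$ and $\Delta$. For a constant risk premium, $\rh\to3\theta$.
\end{itemize}
\end{remark}

\section{Effect of robust shrinkage}\label{sec:robust}

Suppose that the investor uses \eqref{policy} with $\omega=l$ in a new period, independent of the training data. Let $\mu_T(\varrho)$ and $\cV_T(\varrho)$ be the mean and variance of the terminal wealth. One may also train with exploration and then execute only the mean action, as in \cite{HJZ}. In that case $\E(X_T-l)^2$ equals
\[
\cD_T(\varrho):=(x_0-l)^2e^{-|\varrho|^2T}\phi_T(\varrho).
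\]
By \eqref{conditional} and the law of total variance,
\begin{equation}\label{variance}
0\le\cV_T(\varrho)-\frac{cd}2\int_0^T\phi_s(\varrho)\,ds\le\cD_T(\varrho),\qquad(\mu_T(\varrho)-l)^2\le\cD_T(\varrho).
\end{equation}
We evaluate these deterministic functions at the robust parameter $\varrho^*:=R\rh$.

\begin{corollary}\label{cor}
In the setting of Theorem \ref{thm:main}(b), let $R=R_{N,T}>0$ be deterministic, and suppose $Rk\to\lambda\in(0,\infty)$.
\begin{itemize}
\item[(a)] If $\lambda<1$, then $\mu_T(\varrho^*)\to l$ in probability and $\cV_T(\varrho^*)=O_\PP(1)$.
\item[(b)] If $\lambda>1$, there is $\epsilon>0$ such that $\cV_T(\varrho^*)\ge e^{\epsilon T}$ with high probability.
\item[(c)] If $\theta_t\equiv\theta$, then
\[
\cD_T(\varrho^*)=(x_0-l)^2\exp\big\{(\lambda^2-2\lambda+o_\PP(1))|\theta|^2T\big\}.
\]
If also $\lambda<1$, then $\cV_T(\varrho^*)\to cd/(4\lambda(1-\lambda)|\theta|^2)$ in probability.
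\end{itemize}
In particular, let $R\in(0,1)$ be fixed and $N=T^{\alpha+o(1)}$ with $\alpha>0$. Then (a) applies if $\alpha>2R/(1-R)$, and (b) applies if $\alpha<2R/(1-R)$.
\end{corollary}

\begin{proof}
Let $v\in\cM$. Then $\Lambda(v)=0$, and $\nabla\Lambda(v)\neq0$ because $v$ does not minimize $\Lambda$. By the Lagrange condition, $\nabla\Lambda(v)$ is a positive multiple of $v$. The convex function $t\mapsto\Lambda(tv)$ thus vanishes at $0$ and $1$, and has a positive derivative at $1$. It is therefore negative on $(0,1)$ and positive on $(1,\infty)$.

For $\lambda\ne1$, it follows that $\Lambda$ has the sign of $\lambda-1$ on a compact neighborhood of $\lambda\cM$. By Theorem \ref{thm:main}, this neighborhood contains $\varrho^*$ with high probability. The convex functions $s^{-1}\ln\phi_s$ converge to $\Lambda$ uniformly on it. Hence $\phi_s$ decays exponentially there if $\lambda<1$, and grows exponentially if $\lambda>1$. Now \eqref{variance} gives (a) and (b). Part (c) follows from $\varrho^*\to\lambda\theta$ and the formula for $\phi_s$ in Remark \ref{rem:examples}. For the last assertion, use $\lambda=R(1+2/\alpha)$.
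\end{proof}

\begin{remark}
\begin{itemize}
\item[(a)] The factors $R=0.4,\,0.6,\,0.8$ used in \cite{MZZ} have the thresholds $T^{4/3}$, $T^3$ and $T^8$. For a single history proportional to the horizon, the critical factor is $R=1/3$. These are long-horizon statements, and we draw no conclusion about the one-year backtest in \cite{MZZ}.
\item[(b)] For a constant risk premium, two choices of $R$ stand out, and neither requires knowledge of $\theta$. With $R=1/k$, executing the mean action achieves the exponent $-|\theta|^2T$ of the efficient variance $(x_0-l)^2/(e^{|\theta|^2T}-1)$ of \cite{ZL}. With $R=1/(2k)$, the exploratory variance tends to $cd/|\theta|^2$. This is the smallest possible limit in the family \eqref{policy}, since $\Lambda\ge-|\theta|^2/2$. It is the long-horizon counterpart of \cite[Proposition 3]{MZZ}, which places the variance-minimizing multiple of the \emph{true} premium between $1/2$ and $1$.
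\end{itemize}
\end{remark}

\section{Calibration under a constant risk premium}\label{sec:BS}

In this section $\theta_t\equiv\theta\ne0$, so each $Z^i$ is a Brownian motion with drift $\theta$. In the proofs we assume $|\theta|=1$. To reduce to this case, replace $Z_t$ by $|\theta|Z_{t/|\theta|^2}$ and $\varrho$ by $\varrho/|\theta|$. This multiplies $T$, $\Delta$, $\beta$ and $F$ by $|\theta|^2$, and it does not affect the asymptotic statements below.

\subsection{The bias at subexponential sample sizes}

When $N$ is superpolynomial in $T$, Theorem \ref{thm:main} says only that the bias tends to zero. Its size still matters, because it is multiplied by $T$ in the exponent of the variance. By \eqref{variance}, the correctly specified policy has $\cV_T(\theta)=cdT/2+o(1)$.

\begin{theorem}\label{thm:sharp}
Let $\theta_t\equiv\theta\neq0$, $c>0$ and $\omega=O_\PP(1)$. Suppose $N\to\infty$ and $\ln N=o(T)$, and put
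\[
\varepsilon:=\frac{2\ln(T/\ln N)}{\ln N}.
\]
Then both $|\rh|/|\theta|$ and $\rh'\theta/|\theta|^2$ equal $1+(1+o_\PP(1))\varepsilon$. Moreover,
\[
\ln\frac{\cV_T(\rh)}{\cV_T(\theta)}=(2+o_\PP(1))\,|\theta|^2T\varepsilon(1+\varepsilon),
\]
which tends to infinity in probability.
\end{theorem}

\begin{proof}
Let $D=T/L$, so that $D\to\infty$ and $L\varepsilon=2\ln D\to\infty$. Fix $\delta\in(0,1/4)$.

\textit{Step 1.} The processes $e^{-2\theta'Z_s^i}$ and $e^{-\theta'Z_s^i+s/2}$ are positive martingales starting at $1$. Put $b=L+\sqrt L$. By the maximal inequality and a union bound, with probability at least $1-2e^{-\sqrt L}$,
\[
-2\theta'Z_s^i\le\min\{b,\,2b-s\}\qquad\text{for all }i\le N,\ s\le T .
\]
Eventually $T\ge2b$. On this event, the times $s\ge2b$ contribute at most $1$ to $A(\theta)$. The contribution of the times $s\le2b$ has expectation $2b$. Hence $A(\theta)=O_\PP(L)$. On the same event, every $\kappa\ge1$ satisfies
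\[
A(\kappa\theta)\le e^{(\kappa-1)b}A(\theta),\qquad B(\kappa\theta)\le1 .
\]
Take $\kappa=1+(1-\delta)\varepsilon$. Then $e^{(\kappa-1)b}=D^{2(1-\delta)+o(1)}$, and so
\[
F(\rh)\le F(\kappa\theta)=-\tfrac12\kappa^2T^2+o_\PP(T^2/L).
\]
Since $1/L=o(\varepsilon)$, it follows that with high probability
\begin{equation}\label{step1}
|\rh|\ge1+(1-2\delta)\varepsilon,\qquad A(\rh)\le\tfrac12(|\rh|^2-1)T^2 .
\end{equation}

\textit{Step 2.} For $|\varrho|\ge1$ define
\[
h(\varrho):=(|\varrho|-1)+(|\varrho|-\varrho'\theta).
\]
Both terms are nonnegative. Lemma \ref{lem:app} in the appendix shows that, with high probability,
\begin{equation}\label{sharpLower}
A(\varrho)\ge\frac{\delta L}{4e}\,e^{(1-3\delta)Lh(\varrho)}\qquad\text{for all }|\varrho|\ge1 .
\end{equation}
Let $y=Lh(\rh)$. By \eqref{step1}, $y\to\infty$ in probability. Also $|\rh|^2-1\le y(y+2)/L$. Combining \eqref{step1} with \eqref{sharpLower} gives
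\[
e^{(1-3\delta)y}\le\frac{2e}\delta\,y(y+2)D^2 .
\]
Thus $(1-4\delta)y\le2\ln D$ with high probability, that is, $h(\rh)\le\varepsilon/(1-4\delta)$. Since $\delta$ is arbitrary, this and \eqref{step1} imply
\[
|\rh|-1=(1+o_\PP(1))\varepsilon,\qquad|\rh|-\rh'\theta=o_\PP(\varepsilon).
\]

\textit{Step 3.} We have $\Lambda(\varrho)/2=|\varrho|(|\varrho|-1)+(|\varrho|-\varrho'\theta)$. Therefore
\[
x:=T\Lambda(\rh)=(2+o_\PP(1))T\varepsilon(1+\varepsilon),
\]
and $T\varepsilon=2D\ln D\to\infty$. By \eqref{variance}, the ratio $\cV_T(\rh)/(cdT/2)$ lies between $(e^x-1)/x$ and a constant times $e^x$. Its logarithm is $(1+o_\PP(1))x$.
\end{proof}

\subsection{Training by gradient flow}

The loss $F$ need not be convex, so a descent method might stop near $\theta$ before reaching the global minimizer. The next theorem excludes this for gradient flow and polynomial sample sizes.

\begin{theorem}\label{thm:flow}
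Let $\theta_t\equiv\theta\ne0$ and $N=T^{\alpha+o(1)}$ with $\alpha\in(0,\infty)$. Start the gradient flow of the empirical loss at a fixed point $\varrho_0$ with $\varrho_0'\theta>0$, and keep $\omega=O_\PP(1)$ constant along the flow.
\begin{itemize}
\item[(a)] Let $c>0$ and $\eta>0$. With high probability the trajectory is bounded and all its limit points lie within $\eta$ of $(1+2/\alpha)\theta$.
\item[(b)] Let $c=0$ and $\omega\ne x_0$. With high probability the trajectory tends to infinity.
\end{itemize}
\end{theorem}

\begin{proof}
We use the fact that every finite limit point of a gradient trajectory is stationary. Gaussian tails and $L=o(T)$ give
\begin{equation}\label{terminal}
\max_{i\le N}|Z_T^i/T-\theta|\to0\qquad\text{in probability.}
\end{equation}
For (b), it follows that with high probability $\theta'Z_T^i>0$ for all $i$. Then
\[
\theta'\nabla B(\varrho)=-\frac{2e^{-|\varrho|^2T}}N\sum_i\big(T\varrho'\theta+\theta'Z_T^i\big)e^{-2\varrho'Z_T^i}<0\qquad\text{whenever }\varrho'\theta\ge0 .
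\]
The trajectory stays in this closed half-space, which contains no stationary point. Hence it tends to infinity. We now prove (a).

\textit{Step 1.} Put $\bar k=1+2/\alpha$, $\mathcal H=\{\varrho:\varrho'\theta>0\}$ and $\gamma(\varrho)=|\varrho|^2/\varrho'\theta$. For $\varrho\in\mathcal H$ and $\kappa>0$, the number $\Lambda(\varrho/\kappa)$ has the sign of $\gamma(\varrho)-\kappa$. Eventually $L_1=L$. Apply Lemma \ref{lem:upper} to $\varrho/\kappa$ with $\kappa>\max\{1,\gamma(\varrho)\}$, and Lemma \ref{lem:lower} to $\varrho/\kappa$ with $\kappa<\gamma(\varrho)$. Jensen's inequality also gives
\[
\ln A(\varrho)\ge-\frac2N\sum_i\int_0^1\varrho'Z^i_s\,ds=O_\PP(1).
\]
Together these show that
\begin{equation}\label{Psi}
\Psi(\varrho):=L^{-1}\ln A(\varrho)\longrightarrow(\gamma(\varrho)-1)^+\qquad\text{in probability, for each }\varrho\in\mathcal H .
\end{equation}

Choose $p>\bar k$ so large that $\varrho_0$ lies in the interior of the ball
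\[
K:=\{\varrho:|\varrho|^2-2p\,\varrho'\theta+1\le0\}\subset\mathcal H .
\]
By \eqref{terminal}, with high probability $\varrho'Z_T^i\ge0$ for all $i$ and all $\varrho\in K$, and $|\nabla B|=O(Te^{-|\varrho|^2T})$ on $K$. Thus $\beta\sup_K|\nabla B|\to0$ in probability.

Realize all samples on one probability space. By the subsequence criterion, we may assume that this convergence, and \eqref{Psi} on a countable dense set, hold almost surely. The functions $\Psi$ are convex and differentiable. Hence they converge locally uniformly in $\mathcal H$, their gradients are locally bounded, and $\nabla\Psi\to\nabla\gamma$ locally uniformly on $\{\gamma>1\}$ \cite[Theorems 10.6, 10.8 and 25.7]{Roc}.

\textit{Step 2.} With $\nu=LA/(T^2+LA)$, we have uniformly on $K$
\[
\frac{\nabla F}{T^2+LA}=\nu\nabla\Psi-(1-\nu)\varrho+o(1).
\]
Evaluate this along any sequence of points of $K$ converging to $\varrho$. Since $T^2=N^{\bar k-1+o(1)}$, every subsequential limit has the form
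\begin{equation}\label{field}
\bar\nu\,\nabla\gamma(\varrho)-(1-\bar\nu)\varrho,\qquad\bar\nu\in[0,1],
\end{equation}
with $\bar\nu=0$ if $\gamma(\varrho)<\bar k$ and $\bar\nu=1$ if $\gamma(\varrho)>\bar k$. Here $\nabla\gamma=(2\varrho-\gamma\theta)/\varrho'\theta$, which is nonzero because $\varrho'\nabla\gamma=\gamma>0$. If \eqref{field} vanishes, then $0<\bar\nu<1$. In that case $\gamma(\varrho)=\bar k$ and $\varrho$ is parallel to $\theta$, so $\varrho=\bar k\theta$. By compactness, all stationary points of $F$ in $K$ are eventually within $\eta$ of $\bar k\theta$.

\textit{Step 3.} On $\partial K$, an outward normal is $n=\varrho-p\theta$, and $\gamma=2p-1/\varrho'\theta$. Consequently
\[
n'\varrho=(\gamma-p)\,\varrho'\theta,\qquad n'\nabla\gamma=\frac{p\gamma-1}{\varrho'\theta}.
\]
The first quantity is negative when $\gamma\le\bar k$, and the second is positive when $\gamma\ge\bar k$. So every vector \eqref{field} has a positive inner product with $n$. By compactness, eventually $n'\nabla F>0$ on all of $\partial K$. The trajectory cannot leave $K$, and Step 2 completes the proof.
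\end{proof}

\section{Conclusion}\label{sec:concl}

We have analyzed the calibration of the exploratory mean-variance policy for long horizons and large samples. Under Hypothesis \ref{hyp} and with a bounded multiplier, exploration gives the empirical loss a minimizer, and this minimizer overshoots by the factor $1+2\ln T/\ln N$. Shrinking the calibrated risk premium is therefore justified even in a correctly specified market, and the required amount can be computed from $N$ and $T$ alone. A fixed factor $R$ keeps the terminal variance bounded above the sample exponent $2R/(1-R)$ and fails below it. We have not treated the critical case $Rk\to1$ for the variance in general, a fixed trading mesh, or the noise of stochastic gradient steps.

\appendix
\section{The proof of the lower bound in Theorem \ref{thm:sharp}}\label{app}

We obtain uniformity in the direction of $\varrho$ from moment bounds at complex parameters. This device is taken from Biggins \cite{Big}.

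\begin{lemma}\label{lem:app}
Let $\theta_t\equiv\theta$ with $|\theta|=1$, and suppose $N\to\infty$ and $L=o(T)$. For each $\delta\in(0,1/4)$, the bound \eqref{sharpLower} holds with high probability.
\end{lemma}

\begin{proof}
Let $J=[(1-2\delta)L/2,\,(1-\delta)L/2]$, which is eventually contained in $[0,T]$. Write $W_s^i=Z_s^i-\theta s$. For $s\in J$ define the entire function
\[
M_s(z):=\frac1N\sum_{i=1}^N\exp\{-2z'W_s^i-2s\,z'z\},\qquad z\in\mathbb C^d .
\]
Each summand has mean $1$. For $z=a+\mathrm ib$ with $a,b\in\R^d$, its $L^p(\PP)$ norm is $\exp\{2s((p-1)|a|^2+|b|^2)\}$. Choose $p\in(1,2]$ with $p(1-\delta)<1$.

Let $m=\lceil L/\Delta_0\rceil$. The summands whose indices lie in one residue class modulo $m$ are independent, since they use disjoint time intervals or independent windows. The von Bahr--Esseen inequality \cite{vBE} states that $\E|\sum\xi_i|^p\le2\sum\E|\xi_i|^p$ for independent centered real random variables and $1\le p\le2$. Apply it to the real and imaginary parts in each class, and sum over the classes. This gives
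\[
\|M_s(z)-1\|_{p}\le Cm\,N^{\frac1p-1+(1-\delta)((p-1)|a|^2+|b|^2)} .
\]
At $|a|=1$ and $b=0$, the exponent is $(p-1)(1-\delta-1/p)<0$. Since $m=O(L)$, there are $\tau>0$ and a fixed bounded complex neighborhood $\mathcal O$ of the real unit sphere such that $\E|M_s(z)-1|\le CN^{-\tau}$ for all $z\in\mathcal O$ and $s\in J$. Cauchy's estimates, in their integrated form, give
\[
Q_s:=\sup_{u\in\R^d,\,|u|=1}\big(|M_s(u)-1|+|\nabla M_s(u)|\big)\le C\int_{\mathcal O}|M_s(z)-1|\,dz,
\]
where $dz$ is Lebesgue measure on $\mathbb C^d$. Hence $\E Q_s\le CN^{-\tau}$ on $J$. By Fubini's theorem and Markov's inequality, with high probability the set $J_0=\{s\in J:Q_s\le1/2\}$ has measure at least $|J|/2=\delta L/4$.

Fix $s\in J_0$ and a real unit vector $u$. The function
\[
G(r):=\ln\frac1N\sum_ie^{-2ru'W_s^i}=2sr^2+\ln M_s(ru)
\]
is convex, with $G(1)\ge2s-1$ and $G'(1)\ge4s-1$. So $G(r)\ge2s(2r-1)-r$ for all $r\ge1$. For $\varrho=ru$ we have $r\le1+h(\varrho)$. Therefore, once $\delta L\ge1$,
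\[
\ln\frac1N\sum_ie^{-2\varrho'Z_s^i}=G(r)-2s\,\varrho'\theta\ge2s\,h(\varrho)-r\ge(1-3\delta)L\,h(\varrho)-1 .
\]
Exponentiating and integrating over $J_0$ proves \eqref{sharpLower}.
\end{proof}

\end{document}
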